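# lil'Share: Which Arm Pays the Iterated Logarithm in Good Arm Identification Under Small Threshold Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification (GAI), a learner must report, as early as possible, the arms whose mean reaches a threshold. When the gap $\Delta$ to the threshold is small, the lil'HDoC algorithm spends order $\Delta^{-2}\log\log(1/\Delta)$ samples on each arm it identifies. We ask which arms really have to pay this iterated logarithm. For a fixed number of Bernoulli arms, we characterize to first order the per-arm sample sizes that suffice. They form a Slepian–Wolf region, in which the iterated logarithm is the code length of the scales of the gaps. A new algorithm, lil'Share, matches the resulting lower bounds. When the gaps are comparable, the iterated logarithm is paid once, on the arm farthest from the threshold, even if that arm is the worst one. At a fixed error rate, classifying all arms then costs asymptotically no more than classifying the easiest. We also show that the output times cannot all be minimized together. We determine their Pareto frontier and prove that the worst-case price of serving all of them is exactly $4/3$.

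## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses one of $K$ arms and observes a reward with unknown mean $\mu_i$. In good arm identification [12], an arm is good if its mean reaches a known threshold $\xi$. The learner outputs good arms one by one and stops when none remain, with error probability at most $\delta$. Its costs are the round $\tau_\lambda$ of each $\lambda$-th output and the stopping round $\tau_{stop}$.

Tsai, Tsai and Lin [17] drew attention to the case where the gaps $\Delta_i=|\mu_i-\xi|$ are small. Their algorithm, lil'HDoC, uses a confidence bound from the law of the iterated logarithm and identifies arm $i$ after $O(\Delta_i^{-2}[\log(K/\delta)+\log\log(1/\Delta_i)])$ samples. For a single arm the iterated logarithm is unavoidable [10]. It pays for a union bound over all the scales that the gap might have.

With several arms, the scale of one gap can be suggested by the others. A bad arm says nothing about whether arm $i$ is good. It may still show at which scale the error budget of arm $i$ should be spent, and doing so cannot hurt correctness. This raises our question: *how can the iterated logarithm be divided among the arms, and which division is best?*

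The answer is simplest when the gaps are comparable. Write $\ell=\log(1/\delta)$ and $L\approx\log\log(1/\Delta_{\max})$. Let $D_i$ be the Kullback–Leibler divergence from $\mu_i$ to $\xi$, and let $D_*=\max_jD_j$, where the maximum includes the bad arms. With the means in decreasing order, the optimal time of the $\lambda$-th output is, to first order,

$$T_\lambda^*=\sum_{i\le\lambda}\frac{\ell}{D_i}+\frac{\big(L-(\lambda-1)\ell\big)_+}{D_*}.\tag{1}$$

A rule that judges each arm from its own rewards needs $\sum_{i\le\lambda}(\ell+L)/D_i$ instead.

We make the following contributions.

- We give an identifying method that is correct on all instances under any sampling method. We prove matching bounds on the per-arm sample sizes needed to identify any set of arms (Theorems 1 and 2). The gaps need not be comparable.
- We give a sampling method that attains the optimal $\tau_\lambda$ or $\tau_{stop}$ (Theorem 3), and we derive (1) (Theorem 4).
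- We determine the Pareto frontier of the output times for comparable gaps. Optimizing all of them at once costs a factor of $4/3$ in the worst case (Theorem 5).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem and the tools. Section 5 presents the algorithm and its guarantees. Section 6 works through an example, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Good Arm Identification

Kano et al. [12] introduced GAI, proposed the HDoC algorithm, and proved a lower bound with leading term $\sum_{i\le\lambda}\ell/D_i$. Cho et al. [5] attain this term for all $\lambda$ with one algorithm, as $\delta\to0$ on a fixed instance with distinct means. In that limit the output times do not conflict. Degenne and Koolen [8] treat the first output in the same limit.

Katz-Samuels and Jamieson [13] and Li and Cheung [15] study the dependence on $K$ at finite $\delta$. The bounds of [15] for the first output match up to factors polylogarithmic in $K$ and the inverse gaps, so they do not resolve the iterated logarithm. We keep $K$ fixed and determine that term with its constant.

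### 2.2 The Iterated Logarithm

The one-armed theory is due to Farrell [10] and to Robbins and Siegmund [16], and Jamieson et al. [11] brought it to bandits. Chen and Li [4] showed that the lower bound holds at most scales, but that an algorithm can evade it at a sparse set of scales. Agrawal, Ram and Ramdas [1] extend the lower bound to general hypotheses, and Balsubramani [3] develops the view of the iterated logarithm as a budget spread over scales. Our converse builds on the scale-counting argument of [4].

The closest results concern best-arm identification. There, Chen and Li [4] discovered that the iterated logarithm need not be paid on every arm. The recent proofs of the gap-entropy conjecture [2, 19] leave one additive term $\Delta_{\min}^{-2}\log\log(1/\Delta_{\min})$. These bounds hold up to constant factors and charge the *smallest* gap. In (1) the term is charged to the *largest* gap, has a sharp constant, and is reduced by every additional output.

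Using other groups to tune a test while keeping its frequentist validity is an idea of Yu and Hoff [20]; see Turner and Grünwald [18] for a sequential version. Multiplying evidence across independent arms is standard [14]. The region below is named after the source coding theorem of Slepian and Wolf [6, 7], which we do not use.

## 3 Problem Setting

There are $K$ Bernoulli arms with means $\mu\in[0,1]^K$, a threshold $\xi\in(0,1)$, and an error rate $\delta\le1/e$. Arm $i$ is good if $\mu_i\ge\xi$. An algorithm, possibly randomized, *errs* if it outputs a bad arm or stops before it has output every good arm. It is *$\delta$-correct* if it errs with probability at most $\delta$ for every $\mu$. A $\delta$-PAC algorithm in the sense of [12] is $2\delta$-correct. If the algorithm stops with fewer than $\lambda$ outputs, we put $\tau_\lambda=\tau_{stop}$.

Let $S_t$ be the set of arms *settled* by round $t$. Before $\tau_{stop}$ this is the set of arms already output, and at $\tau_{stop}$ it is $[K]$.

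In statements about sample complexity, no mean equals $\xi$, and $m$ is the number of good arms. Where the order matters, we index the arms so that $\mu_1\ge\dots\ge\mu_K$. The learner knows neither $m$ nor this order.

Throughout, $\epsilon\in(0,1/8]$ is an accuracy parameter. The letter $C$ denotes a constant that depends only on $K,\xi,\epsilon$ and may change between statements. It never depends on $\mu$, on $\delta$, or on the weights $\pi$ introduced below.

## 4 Preliminary

| Symbol | Meaning |
|---|---|
| $\ell$, $v$ | $\log(1/\delta)$ and $\xi(1-\xi)$ |
| $d(p,q)$ | Bernoulli Kullback–Leibler divergence |
| $D(p)$, $D_j$ | $d(p,\xi)$ and $D(\mu_j)$ |
| $D_*$, $D_{\min}$ | Largest and smallest $D_j$ |
| $\kappa(p)$ | Scale of $p$, namely $\lfloor\log_2(1/\lvert p-\xi\rvert)\rfloor$, with $\kappa(\xi)=\infty$ |
| $\kappa(\mu)$ | The vector $(\kappa(\mu_j))_j$ |
| $L$ | $\log(1+\min_j\kappa(\mu_j))$ |
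| $R$ | Spread of the scales, $\max_j\kappa(\mu_j)-\min_j\kappa(\mu_j)$ |
| $N_j(t)$, $\hat\mu_j(t)$ | Number of pulls and empirical mean of arm $j$ after round $t$ |
| $\hat\mu_{j,n}$ | Mean of the first $n$ rewards of arm $j$ |
| $x_j(t)$, $Z_j(t)$ | Evidence $N_j(t)D_j$ and empirical evidence $N_j(t)D(\hat\mu_j(t))$ |
| $x(A)$ | $\sum_{j\in A}x_j$ |

*Table 1. Notation.*

Pinsker's inequality and the $\chi^2$ bound give

$$2(p-\xi)^2\le D(p)\le(p-\xi)^2/v.\tag{2}$$

The ratio $D(p)/(p-\xi)^2$ extends to a positive continuous function on $[0,1]$. Hence there is $\gamma=\gamma(\xi,\epsilon)\le1/2$ such that, for $p\ne\xi$,

$$|q-p|\le\gamma|p-\xi|\ \Longrightarrow\ (q-\xi)(p-\xi)>0,\quad|\kappa(q)-\kappa(p)|\le1,\quad e^{-\epsilon}\le\frac{D(q)}{D(p)}\le e^{\epsilon}.\tag{3}$$

**Lemma 1 (Maximal inequalities).**

(a) For $q\ge\mu_j$ and $n_0>0$, we have $P(\exists n\ge n_0:\hat\mu_{j,n}\ge q)\le e^{-n_0d(q,\mu_j)}$, and symmetrically for $q\le\mu_j$. In particular, $P(\exists n\ge n_0:|\hat\mu_{j,n}-\mu_j|>\zeta)\le2e^{-2n_0\zeta^2}$.

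(b) If $Y_1,Y_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2$, then $P(\exists n:\sum_{i\le n}Y_i\ge an\sigma^2+b)\le1/(1+ab)$ for $a,b>0$.

*Proof.* For (a), apply Ville's inequality to the likelihood ratio of $q$ against $\mu_j$, and then Pinsker's inequality. Part (b) is the Dubins–Savage inequality [9]. ∎

A *claim* is a sign and a scale, $(\theta,k)\in\{\pm1\}\times\mathbb N_0$. Given an integer $R_0$, call the claim *true* for arm $j$ if $\theta(\mu_j-\xi)>0$ and $|\kappa(\mu_j)-k|\le R_0$, and *false* otherwise. Put

$$I_{\theta,k}=\{p\in[0,1]:\theta(p-\xi)>0,\ |\kappa(p)-k|\le2\},\qquad W_j(\theta,k)=\sup\{nD(\hat\mu_{j,n}):\hat\mu_{j,n}\in I_{\theta,k}\},$$

with $\sup\emptyset=0$. Thus $W_j(\theta,k)$ is the largest evidence that arm $j$ ever shows for the claim.

**Lemma 2 (False claims).** There are $R_0$ and $c_0$, depending only on $\xi$ and $\epsilon$, such that $E\exp(e^{-\epsilon}W_j(\theta,k))\le c_0$ for every false claim.

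*Proof.* Put $\eta=\epsilon/3$ and $\omega=2^{2-R_0}$. Every $p$ in the closure $\bar I$ of $I_{\theta,k}$ satisfies $2^{-k-3}\le|p-\xi|\le2^{-k+2}$. Since the claim is false, one of two cases holds for all $p\in\bar I$.

In the first case, $\theta(\mu_j-\xi)\le\omega|p-\xi|$. Convexity of $d(p,\cdot)$ and (2) give
$$d(p,\mu_j)\ge D(p)-\frac{(p-\xi)(\mu_j-\xi)}{v}\ge\Big(1-\frac{\omega}{2v}\Big)D(p).$$
In the second case, $|\mu_j-\xi|\ge|p-\xi|/\omega$. Pinsker's inequality and (2) give $d(p,\mu_j)\ge2v(\omega^{-1}-1)^2D(p)$. So for large $R_0$ we have $\mu_j\notin\bar I$, and $d(p,\mu_j)\ge e^{-\eta}D(p)$ on $\bar I$.

By (3) with a smaller accuracy parameter, $\bar I$ splits into at most $c'=c'(\xi,\epsilon)$ closed intervals on each of which $D$ varies by a factor of at most $e^\eta$. Let $q$ be the endpoint nearest $\mu_j$ of one such interval. If $\hat\mu_{j,n}$ lies in that interval and $nD(\hat\mu_{j,n})>u$, then $n\ge e^{-\eta}u/D(q)$. Lemma 1(a) therefore gives $P(W_j(\theta,k)>u)\le c'\exp(-e^{-2\eta}u)$. Integration yields the lemma with $c_0=1+c'/(e^\eta-1)$. ∎

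Since any single scale can be favored [4], a sharp theory must say how the scales are weighted. Let $\pi$ be a probability distribution on $\mathbb N_0^K$, with marginals $\pi_H$ and $\pi_\emptyset=1$. For $B\subseteq H$ define the conditional code length

$$h_k(H\mid B)=\log\frac{\pi_B(k_B)}{\pi_H(k_H)}\ge0,$$

taken to be $\infty$ if $\pi_H(k_H)=0$. The choice of $\pi$ will affect only speed, never correctness.

**Definition.** For nonempty $S\subseteq[K]$ and $b\in\mathbb R$, let $\mathcal R_k(S,b)$ be the set of $x\in[0,\infty)^K$ for which some nonempty $H\subseteq[K]$, called a *witness*, satisfies

$$x(H\setminus B)\ge b+h_k(H\mid B)\qquad\text{for all }B\subseteq H\text{ with }S\not\subseteq B.\tag{4}$$

This set is closed under increasing $x$, and it shrinks as $S$ grows. If $b>0$, taking $B=H$ shows that every witness contains $S$. In particular, for $b>0$ the set $\mathcal R_k([K],b)$ is described by

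$$x(A)\ge b+\log\frac1{\pi(k_A\mid k_{[K]\setminus A})}\qquad\text{for all nonempty }A.$$

These are the Slepian–Wolf inequalities for the scales, shifted by $b$.

**Lemma 3 (Dropping weak arms).** Let $b,a>0$ and $x\in\mathcal R_k(S,b+Ka)$. Then $x\in\mathcal R_k(S,b)$ with a witness on which every $x_j\ge a$.

*Proof.* Take a witness $H$ at level $b+Ka$, and let $H'=\{j\in H:x_j\ge a\}$. Taking $B=H\setminus\{i\}$ for $i\in S$ shows that $S\subseteq H'$. For $B\subseteq H'$ with $S\not\subseteq B$,
$$x(H'\setminus B)\ge x(H\setminus B)-Ka\ge b+h_k(H\mid B)\ge b+h_k(H'\mid B).\qquad∎$$

## 5 Algorithm

Like HDoC and lil'HDoC, the algorithm has an identifying method and a sampling method. It uses the constants

$$\beta=\ell+K\log(2R_0+2+2c_0),\qquad a=\frac{40K^2}{\epsilon^2\gamma^2v},\qquad M=\frac K\epsilon.$$

**Identifying method.** Arm $i$ *passes* at round $t$ if there are a set $H\ni i$ of sampled arms and scales $k_H$, with $|\kappa(\hat\mu_j(t))-k_j|\le2$ for all $j\in H$, such that

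$$e^{-\epsilon}\sum_{j\in H\setminus B}Z_j(t)\ge\beta+h_k(H\mid B)\qquad\text{for all }B\subseteq H\setminus\{i\}.\tag{5}$$

Taking $H=\{i\}$ gives a rule of the type used by lil'HDoC. A larger $H$ lets other arms vouch for the scale of arm $i$.

**Sampling method.** The algorithm has a *target*, which is either a number $\lambda$ or "stop". A *plan* for a vector $p$ of estimates consists of sets $S\subseteq H$, scales $k_H$, and integers $(n_j)_{j\in H}$ with the following properties.

- For target $\lambda$, the set $S$ consists of $\lambda$ arms with $p_i>\xi$. For target "stop", $S=[K]$.
- For every $j\in H$, we have $|k_j-\kappa(p_j)|\le1$ and $y_j:=e^{-2\epsilon}n_jD(p_j)\ge a$.
- The vector $y$ satisfies (4) with witness $H$ and $b=\beta$.

The cost of the plan is $\sum_{j\in H}n_j$.

> **Algorithm 1: lil'Share.** Input: $K,\xi,\delta,\epsilon,\pi$ and a target.
>
> For stages $s=0,1,2,\dots$:
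> 1. Pull every arm until it has at least $2^s$ samples. Let $p$ be the vector of empirical means.
> 2. If the cheapest plan for $p$ costs at most $M2^s$, *execute* it: pull each $j\in H$ until $N_j\ge n_j$.
>
> After every pull, mark all arms that pass. Output each passing arm with $\hat\mu_i>\xi$ that has not been output yet. After $\lambda$ outputs, change the target to "stop". Stop when all arms are marked.

Marked arms are not deleted, since they remain useful to the others.

### 5.1 Correctness of lil'Share

**Theorem 1.** For every $\pi$, and with any sampling method, the identifying method is $\delta$-correct.

*Proof.* If the algorithm errs, then some arm $i$ passes with $\hat\mu_i$ on the wrong side of $\xi$. Take the $H$ and $k_H$ of (5), and let $\theta_j$ be the sign of $\hat\mu_j(t)-\xi$. Let $B$ be the set of $j\in H$ whose claim $(\theta_j,k_j)$ is true, and put $A=H\setminus B$. Since $i\in A$, inequality (5) implies
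$$e^{-\epsilon}\sum_{j\in A}W_j(\theta_j,k_j)\ge\beta+h_k(H\mid B).$$

Now fix $H$, $B$ and the claims, with the claims in $A$ false. The variables $W_j$ depend on different reward sequences, so they are independent. By Lemma 2 and Markov's inequality, the last event has probability at most $c_0^{|A|}e^{-\beta}\pi_H(k_H)/\pi_B(k_B)$.

Summing over $k_A$ and the signs $\theta_A$ gives at most $(2c_0)^{|A|}e^{-\beta}$. Each arm in $B$ has at most $2R_0+1$ true claims. Summing over these claims and over all disjoint $A,B$ gives at most $(1+(2R_0+1)+2c_0)^Ke^{-\beta}=\delta$. ∎

### 5.2 Sample Sizes of the Individual Arms

For lower bounds, fix for each arm $j$ and each scale $k$ in the support of $\pi_{\{j\}}$ an arbitrary mean $\nu_j(k)$ of that scale. To *draw an instance from $\pi$* means to draw $k\sim\pi$ and set $\mu_j=\nu_j(k_j)$. The algorithm may know $\pi$ and the functions $\nu_j$. Probabilities refer to both the draw and the run.

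**Theorem 2 (Evidence Region).** Write $k=\kappa(\mu)$.

(a) Take any instance and any sampling method. With probability at least $1-\epsilon$, the following holds for all $t$ and $S$. If $e^{-2\epsilon}x(t)\in\mathcal R_k(S,\ell+C)$, then every arm of $S$ passes at round $t$, on the correct side of $\xi$.

(b) Run any $\delta$-correct algorithm on an instance drawn from $\pi$. With probability at least $1-2\delta-\epsilon$,
$$e^{\epsilon}x(t)\in\mathcal R_k(S_t,\ell-C)\quad\text{at every round }t\text{ with }S_t\ne\emptyset.$$

*Proof.* See Appendix A.

The two parts differ only by a factor $1+O(\epsilon)$ in the sample sizes and a constant factor in $\delta$.

### 5.3 First $\lambda$ Arms and Total Sample Complexity

For $\lambda\le m$ define

$$T_\lambda(\mu,b)=\min\Big\{\sum_j\frac{x_j}{D_j}:\ x\in\mathcal R_{\kappa(\mu)}(S,b)\text{ for some set }S\text{ of }\lambda\text{ good arms}\Big\}.$$

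Define $T_{stop}(\mu,b)$ in the same way with $S=[K]$.

**Theorem 3 (Sample Complexity).**

(a) On every instance with $m\ge\lambda$, lil'Share with target $\lambda$ has $E\tau_\lambda\le e^{10\epsilon}T_\lambda(\mu,\ell+C)$. On every instance, with target "stop" it has $E\tau_{stop}\le e^{10\epsilon}T_{stop}(\mu,\ell+C)$.

(b) Run any $\delta$-correct algorithm on an instance drawn from $\pi$. With probability at least $1-3\delta-\epsilon$, we have $\tau_\lambda\ge e^{-\epsilon}T_\lambda(\mu,\ell-C)$ for all $\lambda\le m$, and $\tau_{stop}\ge e^{-\epsilon}T_{stop}(\mu,\ell-C)$.

*Proof.* See Appendix B.

One choice of weights is optimal along every ray of instances that approaches the threshold. Let $U_0,\dots,U_K$ be i.i.d. on $\mathbb N_0$ with probabilities $w(u)\propto(1+u)^{-1-\epsilon}$, and let $\pi^\circ$ be the law of $(U_0+U_j)_{j\in[K]}$. Define $T^*_\lambda$ by (1), and put

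$$T^*_{stop}=\sum_{i=1}^K\frac{\ell}{D_i}+\frac{\big(L-(K-1)\ell\big)_+}{D_*}.$$

**Theorem 4 (Closed Form).**

(a) With $\pi=\pi^\circ$ and the corresponding target, lil'Share satisfies, on every instance and for $\lambda\le m$,
$$E\tau_\lambda\le e^{11\epsilon}T^*_\lambda+\frac{C\log(2+R)}{D_\lambda},\qquad E\tau_{stop}\le e^{11\epsilon}T^*_{stop}+\frac{C\log(2+R)}{D_{\min}}.$$

(b) Fix any instance $\mu^0$ and any integer $n\ge\max(1,\min_j\kappa(\mu^0_j))$. Let $\mu_j=\xi+2^{-J}(\mu_j^0-\xi)$, where $J$ is uniform on $\{n,\dots,2n-1\}$. For any $\delta$-correct algorithm, with probability at least $1-3\delta-\epsilon$,
$$\tau_\lambda\ge e^{-\epsilon}T^*_\lambda-\frac C{D_\lambda}\ \text{ for all }\lambda\le m,\qquad\tau_{stop}\ge e^{-\epsilon}T^*_{stop}-\frac C{D_{\min}}.$$

*Proof.* See Appendix C.

Both $T^*_\lambda$ and $T^*_{stop}$ are at least $(\ell+L)/D_*$. For bounded $R$, the additive terms are therefore negligible whenever $\ell+L\to\infty$, whatever the relative growth of $\ell$ and $L$. Three consequences follow.

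*All arms for the price of the easiest.* For fixed $\delta$, every $T^*_\lambda$ and $T^*_{stop}$ is asymptotic along a ray to
$$\frac{2\xi(1-\xi)}{\Delta_{\max}^2}\log\log\frac1{\Delta_{\max}}.$$

*The iterated logarithm can be free.* If $L\le(\lambda-1)\ell$, it disappears from $T^*_\lambda$, although $L$ may be of the same order as $\ell$.

*The worst arm may be the one to sample.* Appendix C shows that the total evidence at the first output is at least $e^{-\epsilon}(\ell+L-C)$, on the event of part (b). Hence
$$\sum_jN_j(\tau_1)\Big(1-\frac{D_j}{D_*}\Big)\le\tau_1-\frac{e^{-\epsilon}(\ell+L-C)}{D_*}.$$
For fixed $\delta$, a near-optimal run must therefore spend almost all its pulls on the arms farthest from the threshold. This is so even when those arms are bad.

### 5.4 All Output Times at Once

The fastest first output spends the evidence $L$ on the farthest arm. Later outputs are faster if that evidence is collected on good arms that must be sampled anyway. The following family describes this conflict completely.

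Let $\Sigma(u)$ be the piecewise linear interpolation of $\Sigma(\lambda)=\sum_{i\le\lambda}1/D_i$. For $r\in[1,m]$ put

$$F_\lambda(r)=\ell\,\Sigma(\max(\lambda,r))+\frac{\big(L-(r-1)\ell\big)_+}{D_*}.$$

These are the costs of a schedule that holds back its first output until the best $r$ arms have been sampled, where $r$ may be fractional. Note that $F_\lambda(\lambda)=T^*_\lambda$. Below, $\bar C$ may also depend on a known bound $\bar R$ on the spread.

**Theorem 5 (Pareto Frontier).**

(a) In Theorem 4(b), suppose $m\ge1$. With the same probability, there is $r\in[1,m]$, depending on the run, such that $\tau_\lambda\ge e^{-\epsilon}F_\lambda(r)-C/D_m$ for all $\lambda\le m$.

(b) For each $r\ge1$ and $\bar R$, some $\delta$-correct algorithm has $E\tau_\lambda\le e^{6\epsilon}F_\lambda(r)+\bar C/D_*$ for all $\lambda\le m$, on every instance with $m\ge r$ and $R\le\bar R$.

(c) For each $\bar R$, some $\delta$-correct algorithm has $E\tau_\lambda\le\frac43e^{6\epsilon}T^*_\lambda+\bar C/D_*$ for all $\lambda\le m$, on every instance with $R\le\bar R$.

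(d) Let $m\ge2$, $K=m+1$ and $\delta=n^{-1/(m-1)}$, with $n\to\infty$. Every $\delta$-correct algorithm has an instance with $m$ good arms and $R\le1$, and a $\lambda\in\{1,m\}$, such that
$$E\tau_\lambda\ge\Big(\frac{4m}{3m+1}-o(1)\Big)T^*_\lambda.$$

*Proof.* See Appendix D.

So $4/3$ is the best constant valid for all $m$. Already with two good arms, a loss of $8/7$ is unavoidable.

## 6 Example

Consider a rule that judges each arm from its own rewards, with error $\delta/K$ per arm, as HDoC and lil'HDoC do. Such a rule consists of $K$ one-armed algorithms. Theorem 4(b) with $K=1$ shows that it needs about $(\ell+L)/D_i$ samples of each arm it identifies, whatever the sampling method.

The synthetic instance of [17] has signed gaps proportional to $(3,2,1,-1,-2,-3)$. Table 2 gives the first-order costs as the gaps shrink in this direction.

| | Lower bound for per-arm rules | Optimum, attained by lil'Share |
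|---|---|---|
| $\tau_1$ | $\ell+L$ | $\ell+L$ |
| $\tau_2$ | $3.25(\ell+L)$ | $3.25\,\ell+(L-\ell)_+$ |
| $\tau_3$ | $12.25(\ell+L)$ | $12.25\,\ell+(L-2\ell)_+$ |
| $\tau_{stop}$ | $24.5(\ell+L)$ | $24.5\,\ell+(L-5\ell)_+$ |

*Table 2. First-order sample complexity, in units of $1/D_*$. Each row uses its own target.*

For fixed $\delta$, the total sample complexity improves by a factor that tends to $24.5$. These are limits, not experiments. At the gaps used in [17], $L$ is about $2.2$, which is much smaller than our unoptimized constants.

## 7 Conclusion

In good arm identification, the iterated logarithm is the cost of describing the scales of the gaps, and the arms can share it according to the Slepian–Wolf inequalities. For comparable gaps this gives the sharp complexity (1). It also reveals a conflict between early and late outputs that does not appear when $\delta\to0$ on a fixed instance, and whose worst-case price is $4/3$.

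Our constants depend on $K$, and the identifying method searches over subsets of arms. The lower bounds hold with probability close to $1-3\delta$, so at fixed $\delta$ that factor remains open in expectation. A version that is sharp in $K$ and practical at moderate gaps is left for future work.

## Appendix A. Proof of Theorem 2

**Part (a).** Take $C=\beta-\ell+Ka$. By Lemma 1(a) and (2), with probability at least $1-2Ke^{-2a\gamma^2v}\ge1-\epsilon$,
$$|\hat\mu_{j,n}-\mu_j|\le\gamma\Delta_j\quad\text{for all }j\text{ and all }n\ge a/D_j.$$
Suppose that $e^{-2\epsilon}x(t)\in\mathcal R_k(S,\ell+C)$. Lemma 3 gives a witness $H$ at level $\beta$ on which $N_j(t)\ge a/D_j$. By (3), each $j\in H$ has the correct sign, an empirical scale within one of $k_j$, and $e^{-\epsilon}Z_j(t)\ge e^{-2\epsilon}x_j(t)$. So (4) implies (5) for every $i\in S$.

**Part (b).** The set $S_t$ changes only at the *decision times* $\tau_1,\dots,\tau_K,\tau_{stop}$, and $x(t)$ is nondecreasing. It therefore suffices to treat the finite decision times. Let $P_k$ be the law of the run on the instance with scales $k$. Let $Q_{k_B}$ be the law when the arms in $B$ have means $\nu_j(k_j)$ and all other arms have mean $\xi$.

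*Step 1: arms at the threshold are rarely settled.* We claim that
$$Q_{k_B}(\exists t:S_t\not\subseteq B)\le2\delta.\tag{6}$$
On this event the algorithm either outputs an arm outside $B$, or stops without doing so. The second case is an error, because those arms are good. The first case is an error if their means are lowered slightly. The probability that it occurs by any fixed round is continuous in the means, so it too has probability at most $\delta$.

*Step 2: the witness.* Put $\alpha=\epsilon^2/(8K)$ and $H_t=\{j:x_j(t)\ge\alpha\}$. The event $\{\tau_1<\infty,\ H_{\tau_1}=\emptyset\}$ is determined by the internal randomness and the first $\lfloor\alpha/D_j\rfloor$ rewards of each arm $j$. The divergence between the laws of these data under $P_k$ and under the instance $(\xi,\dots,\xi)$ is at most $K\alpha$. By Pinsker's inequality and (6) with $B=\emptyset$, the event has $P_k$-probability at most $2\delta+\epsilon/4$. Outside it, $H_\tau$ is nonempty at every finite decision time $\tau$, and we use it as the witness.

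*Step 3: likelihood ratios.* Define $\eta$ by $1+2\eta=e^\epsilon$. Let $\Lambda_j(n)$ be the log-likelihood ratio of $\mu_j$ against $\xi$ for the first $n$ rewards of arm $j$. Under $P_k$ its increments have mean $D_j$ and variance at most $VD_j$, for some $V=V(\xi)$. Indeed, the ratio of the variance to the mean extends continuously to $\mu_j\in[0,1]$. Put $c_1=4KV/(\eta\epsilon)$. By Lemma 1(b), with probability at least $1-\epsilon/4$,
$$\Lambda_j(n)\le(1+\eta)nD_j+c_1\quad\text{for all }j\text{ and }n.\tag{7}$$

*Step 4: the sample size nearly determines the scale.* Put $g(z)=e^{-\eta z}\mathbf 1\{z\ge\alpha\}$. By (2), $4^{-k}/2\le D(\nu_j(k))\le4^{-k}/v$. Hence, for every integer $N\ge0$,
$$\sum_kg\big(ND(\nu_j(k))\big)\le c_2:=1+\sum_{i\ge0}\exp(-\eta\alpha v4^i/2).\tag{8}$$
To see this, note that the nonzero terms have $N4^{-k}\ge\alpha v$, and that these values form a geometric sequence with ratio $4$.

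*Step 5: change of measure.* Fix a decision time $\tau$ and sets $B\subseteq H$. Put $A=H\setminus B$ and $u_k=\ell-C+h_k(H\mid B)$. Let $E_k$ be the event that
$$\tau<\infty,\qquad H_\tau=H,\qquad S_\tau\not\subseteq B,\qquad e^\epsilon\sum_{j\in A}x_j(\tau)<u_k,$$
and that (7) holds at $n=N_j(\tau)$ for every $j$.

On $E_k$, the arms outside $H$ have $x_j(\tau)<\alpha\le1$. So the logarithm of $dP_k/dQ_{k_B}$ at time $\tau$ satisfies
$$\sum_{j\notin B}\Lambda_j(N_j(\tau))\le(1+\eta)\sum_{j\in A}x_j(\tau)+K(c_1+2)\le u_k+K(c_1+2)-\eta\sum_{j\in A}x_j(\tau).$$
Therefore
$$P_k(E_k)\le e^{u_k+K(c_1+2)}\,E_{Q_{k_B}}\Big[\mathbf 1\{\tau<\infty,\ S_\tau\not\subseteq B\}\prod_{j\in A}g\big(N_j(\tau)D(\nu_j(k_j))\big)\Big].$$

The right side depends on $k$ only through $k_H$, and $\pi_H(k_H)e^{h_k(H\mid B)}=\pi_B(k_B)$. Average over $k\sim\pi$, and take the sum over $k_A$ inside the expectation. By (8) and then (6),
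$$\sum_k\pi(k)P_k(E_k)\le e^{\ell-C+K(c_1+2)}\,c_2^K\cdot2\delta=2c_2^Ke^{K(c_1+2)-C}.$$

There are at most $(K+1)3^K$ choices of $\tau$, $H$ and $B$. Choose $C$ so that the sum over these choices is at most $\epsilon/2$. Outside these events and the exceptional events of Steps 2 and 3, the set $H_\tau$ is a witness for $e^\epsilon x(\tau)\in\mathcal R_k(S_\tau,\ell-C)$ at every finite decision time. ∎

## Appendix B. Proof of Theorem 3

**Part (b).** Intersect the event of Theorem 2(b) with the event that the algorithm does not err. If $\lambda\le m$ and $\tau_\lambda<\infty$, then $S_{\tau_\lambda}$ contains $\lambda$ good arms. Since $t=\sum_jx_j(t)/D_j$, the bounds follow from the definitions of $T_\lambda$ and $T_{stop}$.

**Part (a).** Let $\tau$ be the target time. Let $T$ be the corresponding value $T_\lambda(\mu,\beta+Ka)$ or $T_{stop}(\mu,\beta+Ka)$, which we may assume finite. Since $D_j\le1/v$, we have $T\ge av\ge K/\epsilon$.

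Put $\zeta=(\gamma/3)\sqrt{av/T}$. Let $\sigma$ be the first $s$ such that
$$|\hat\mu_{j,n}-\mu_j|\le\zeta\quad\text{for all }j\text{ and all }n\ge2^s.$$
By Lemma 1(a),
$$E2^\sigma=1+\sum_{s\ge0}2^sP(\sigma>s)\le1+2K\sum_{s\ge0}2^se^{-2^{s+1}\zeta^2}\le1+\frac{2K}{\zeta^2}.\tag{9}$$

*At every stage $s\ge\sigma$, some plan costs at most $e^{4\epsilon}T\le2T$.* Take $x$ and $S$ attaining $T$, and the witness $H$ of Lemma 3 at level $\beta$. For $j\in H$ we have $a/D_j\le T$, so $\Delta_j^2\ge av/T$ and $|p_j-\mu_j|\le\gamma\Delta_j$. By (3), the true scales and the counts $n_j=\lceil e^{3\epsilon}x_j/D_j\rceil$ form a plan, with $y_j\ge x_j$. Its cost is at most $e^{3\epsilon}T+K\le e^{4\epsilon}T$.

*At a stage $s\ge\sigma$, executing any plan of cost at most $2T$ reaches the target.* Each $j\in H$ has $D(p_j)\ge a/(2T)$, so $|p_j-\xi|\ge\sqrt{av/(2T)}$. At the end of the execution,
$$|\hat\mu_j-p_j|\le2\zeta\le\gamma|p_j-\xi|.\tag{10}$$
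By (3), $\hat\mu_j$ lies on the same side of $\xi$ as $p_j$, its scale is within two of $k_j$, and $e^{-\epsilon}Z_j\ge y_j$. So every arm of $S$ passes, on the side of its estimate.

*Counting the pulls.* Let $s_1$ be the first $s$ with $M2^s\ge2T$, so that $K2^{s_1}\le K+4\epsilon T$. Unless the target has been reached earlier, a plan is executed at some stage between $\sigma$ and $\max(\sigma,s_1)$. The first such plan reaches the target.

Up to that point, line 1 uses at most $K(2^\sigma+2^{s_1})$ pulls. The plans executed before stage $\sigma$ use at most $M2^\sigma$ pulls in total. Hence
$$\tau\le(K+M)2^\sigma+K2^{s_1}+e^{4\epsilon}T.\tag{11}$$
By (9) and the choice of $a$,
$$(K+M)E2^\sigma\le\frac{2K}{\epsilon}\cdot\frac{20KT}{\gamma^2av}=\epsilon T.$$
Thus $E\tau\le(e^{4\epsilon}+6\epsilon)T\le e^{10\epsilon}T$. ∎

## Appendix C. Proof of Theorem 4

**Part (a).** Let $k=\kappa(\mu)$ and $k_0=\min_jk_j$. Considering the case $U_0=k_0$ gives $\pi^\circ(k)\ge w(k_0)w(R)^K$. If $j\in B$, then
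$$\pi^\circ_B(k_B)\le P(U_0+U_j=k_j)\le2w(\lceil k_j/2\rceil)\le8w(k_0).$$
Hence, for a constant $C_1=C_1(K,\epsilon)$,
$$h_k([K]\mid B)\le(1+\epsilon)L\,\mathbf 1\{B=\emptyset\}+C_1\log(2+R).$$

Suppose that $z\in[0,\infty)^K$ has $z_i\ge\ell$ for $i\in S$ and $z([K])\ge\ell+L$. The last bound shows that, for every $c\ge0$,
$$e^\epsilon z+\big(c+C_1\log(2+R)\big)\mathbf 1_S\in\mathcal R_k(S,\ell+c),\quad\text{with witness }[K].\tag{12}$$

Take $S=[\lambda]$ or $S=[K]$. Give $\ell$ to each arm of $S$, and add $(L-(|S|-1)\ell)_+$ to an arm attaining $D_*$. This vector $z$ satisfies the hypotheses of (12), and $\sum_jz_j/D_j$ equals $T^*_\lambda$ or $T^*_{stop}$. Theorem 3(a) completes the proof.

**Part (b).** Here $k_j=J+\kappa(\mu^0_j)$, so each coordinate determines all the others. For the law $\pi$ of this vector and nonempty $H$, we have $h_k(H\mid\emptyset)=\log n\ge L-\log3$.

Apply Theorem 2(b). In (4), take $B=\emptyset$, and then $B=H\setminus\{i\}$ for $i\in S_t$. For a constant $C'$, whenever $S_t\neq\emptyset$,
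$$e^\epsilon\sum_jx_j(t)\ge\ell+L-C',\qquad e^\epsilon x_i(t)\ge\ell-C'\ \text{ for }i\in S_t.\tag{13}$$

Assume also that the algorithm does not err, and put $b=(\ell-C')_+$. If $\tau_\lambda$ is finite, then (13) holds there for at least $\lambda$ good arms. Every unit of evidence costs at least $1/D_*$ pulls, so
$$e^\epsilon\tau_\lambda\ge\sum_{i\le\lambda}\frac b{D_i}+\frac{(\ell+L-C'-\lambda b)_+}{D_*}\ge T^*_\lambda-\frac{(\lambda+1)C'}{D_\lambda}.$$
The proof for $\tau_{stop}$ is the same, with all $K$ arms. ∎

## Appendix D. Proof of Theorem 5

**Part (a).** Work on the event that (13) holds and the algorithm does not err. Infinite times satisfy the bound trivially. For finite $\tau_\lambda$, put
$$z^\lambda=e^\epsilon x(\tau_\lambda)+C'\mathbf 1_{[m]}.$$
Let $u_j^\lambda=\min(z_j^\lambda/\ell,1)$ for $j\le m$, and $u^\lambda_j=0$ otherwise. Set $r=\sum_ju_j^1$, which lies in $[1,m]$.

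Both $u^\lambda$ and $z^\lambda-\ell u^\lambda$ are nonnegative and nondecreasing in $\lambda$. By (13),
$$\sum_ju_j^\lambda\ge\max(\lambda,r),\qquad\sum_j(z_j^\lambda-\ell u_j^\lambda)\ge\big(L-(r-1)\ell\big)_+.$$
Since $u^\lambda_j\le1$, the first inequality gives $\sum_ju_j^\lambda/D_j\ge\Sigma(\max(\lambda,r))$. Therefore
$$e^\epsilon\tau_\lambda+\frac{mC'}{D_m}\ge\sum_j\frac{z_j^\lambda}{D_j}\ge F_\lambda(r).$$

**A choice of $r$.** We next show that every instance with $m\ge1$ has an $r\in[1,m]$ such that
$$F_\lambda(r)\le\tfrac43T^*_\lambda\quad\text{for all }\lambda\le m.\tag{14}$$

Put $\bar r=\min(m,1+L/\ell)$. On $[1,\bar r]$, the function
$$f(u)=\ell\,\Sigma(u)+\frac{L-(u-1)\ell}{D_*}$$
is convex and nondecreasing, because its slopes are $\ell(1/D_i-1/D_*)$. Also $f(1)\ge L/D_*$ and $T^*_\lambda\ge f(\min(\lambda,\bar r))$. Let $r$ be the largest point of $[1,\bar r]$ with $f(r)\le\frac43f(1)$.

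If $\lambda\le r$, then $F_\lambda(r)=f(r)\le\frac43T^*_\lambda$. If $\lambda>r$, put $u=\min(\lambda,\bar r)$, so that
$$F_\lambda(r)-T^*_\lambda=\frac{(u-r)\ell}{D_*}.$$
We may assume $u>r$, and then $f(r)=\frac43f(1)$. Put $q=(r-1)/(u-1)\in(0,1)$. Convexity gives $T^*_\lambda\ge f(u)\ge(1+\frac1{3q})f(1)$. On the other hand, $(u-r)\ell/D_*\le(1-q)L/D_*\le(1-q)f(1)$. Hence
$$\frac{F_\lambda(r)-T^*_\lambda}{T^*_\lambda}\le\frac{3q(1-q)}{3q+1}\le\frac13,$$
where the last inequality is equivalent to $(3q-1)^2\ge0$.

**Parts (b) and (c).** Use $\pi^\circ$ and change only line 2 of Algorithm 1, so that Theorem 1 still gives correctness. Hats denote quantities computed from $p$ in place of $\mu$. Skip line 2 if some $p_j=\xi$, if $\hat R>\bar R+2$, if $\hat m=0$, or, in part (b), if $\hat m<r$. In part (c), choose $r$ to satisfy (14) for the instance $p$.

For $\lambda\le\hat m$, define a vector $z^\lambda$ as follows. The arm with the $i$-th largest estimate receives $\ell\min\{1,(\max(\lambda,r)-i+1)_+\}$. One fixed arm attaining $\hat D_*$ receives in addition $(\hat L-(r-1)\ell)_+$. These vectors are nondecreasing in $\lambda$, and $\sum_jz_j^\lambda/\hat D_j=\hat F_\lambda(r)$. Set
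$$n_j^\lambda=\Big\lceil\frac{e^{2\epsilon}(e^\epsilon z_j^\lambda+a')}{\hat D_j}\Big\rceil,\qquad a'=a+\beta-\ell+C_1\log(4+\bar R).$$
By (12), $n^\lambda$ is a plan for target $\lambda$, with $H=[K]$, scales $\kappa(p)$, and $S$ the $\lambda$ arms with the largest estimates. If $\sum_jn_j^{\hat m}\le M'2^s$, execute the plans $n^1,\dots,n^{\hat m}$ in order. The constant $M'$ is fixed below.

Write $\Phi_\lambda=F_\lambda(r)$ in part (b) and $\Phi_\lambda=\frac43T^*_\lambda$ in part (c). Put $T_0=(\ell+L)/D_*$, which is at most $\Phi_\lambda$. Define $\sigma$ as in Appendix B, now with $\zeta=\gamma\Delta_{\min}/3$. Since $R\le\bar R$, (9) and (2) give $E2^\sigma\le\bar C/D_*$.

At every stage $s\ge\sigma$, (3) gives $\hat m=m$, $\hat R\le\bar R+2$, $|\hat L-L|\le\log2$ and $e^{-\epsilon}\le\hat D_j/D_j\le e^\epsilon$. The last bound also holds between the sorted values for the good arms. Hence
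$$\sum_jn_j^\lambda\le e^{4\epsilon}\Phi_\lambda+\frac{\bar C}{D_*}\le\Gamma T_0,$$
for a constant $\Gamma$ depending only on $K,\xi,\epsilon,\bar R$. Also (10) holds at these stages, so completing plan $n^\lambda$ produces $\lambda$ outputs. Since the plans are nested, this takes at most $\sum_jn_j^\lambda$ pulls.

Take $M'=K\Gamma/\epsilon$. The first stage $s_1$ with $M'2^{s_1}\ge\Gamma T_0$ has $K2^{s_1}\le K+2\epsilon T_0$. Counting as in (11),
$$E\tau_\lambda\le(K+M')E2^\sigma+K+2\epsilon T_0+e^{4\epsilon}\Phi_\lambda+\frac{\bar C}{D_*}.$$
After enlarging $\bar C$, this is at most $e^{6\epsilon}\Phi_\lambda+\bar C/D_*$.

**Part (d).** In Theorem 4(b), take $\mu^0=\xi+c\,(1,\dots,1,-\sqrt2)$ for a small fixed $c>0$. Then $R\le1$. Uniformly in $J$, we have $L=(m-1)\ell+O(1)$, and $D_*/D_i\to2$ for the good arms. In units of $\ell/D_*$, up to $o(1)$ and uniformly in $r\in[1,m]$,
$$F_1(r)=m+r,\qquad F_m(r)=3m-r,\qquad T^*_1=m+1,\qquad T^*_m=2m.$$
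By part (a), with probability at least $1-3\delta-\epsilon$,
$$\frac{\tau_1+\tau_m}{T^*_1+T^*_m}\ge e^{-\epsilon}\frac{4m}{3m+1}-o(1).$$
Taking expectations, some value of $J$ and some $\lambda\in\{1,m\}$ satisfy
$$\frac{E\tau_\lambda}{T^*_\lambda}\ge(1-3\delta-\epsilon)e^{-\epsilon}\frac{4m}{3m+1}-o(1).$$
Since $\delta\to0$ and $\epsilon$ is arbitrary, the claim follows. ∎
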